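# A short proof of identifiability for time-series attribution maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Schneider et al. (2025) showed that contrastive learning with a Jacobian penalty (xCEBRA) recovers the latent factors of a time series block by block. The pseudo-inverse of the encoder Jacobian then reveals which inputs depend on which factors. Their proof rests on a chain of earlier identifiability and isometry theorems. Here, we give a self-contained proof in three short steps, using calculus, Gibbs' inequality and polynomial approximation. The main device is the reconstruction residual $r$. It vanishes on the data, so adding multiples of it to the encoder $f$ leaves the contrastive loss unchanged. Stationarity of the penalty then gives $J_rJ_f^\top=0$, which rearranges to the attribution formula. Three small examples show why the statement needs the conventions under which we read it.

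## 1 Introduction

An attribution map for a neural recording should say which neurons are driven by which latent variables. If the recording is $x=g(z)$, this information lies in the zeros of the Jacobian $J_g$, but $g$ is unknown. The main theorem of Schneider et al. (2025, Theorem 2) recovers it from a trained encoder $f$. Its content is the pair of identities

$$f(g(z))=Bz+b,\qquad J_f^+(g(z))=J_g(z)B^{-1},$$

where $B$ is block diagonal and $^+$ denotes the Moore–Penrose inverse.

The original proof imports the first identity from two propositions of Schneider et al. (2023). These invoke two theorems of Zimmermann et al. (2021), which in turn use a spherical Mazur–Ulam theorem and the extension theorem of Mankiewicz (1972). The second identity is obtained by minimizing a matrix norm at each point. That argument also needs the minimizing matrix to be the Jacobian of a competing encoder, which is not shown there.

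We prove both identities directly. Specifically,

1. We state the model and the objective in Sections 2 and 3.
2. We prove the theorem in Section 4 and Appendix A, without any of the results above. The proof covers spheres, convex bodies with arbitrary norms, and both supervised and hybrid training.
3. We show in Section 5 that three conventions are needed. Zeros are compared factor by factor, the contrastive term stays at its minimum, and the semi-metric comes from a norm. The printed statement is false if any one of them is simply dropped.

**Related Works.** The large-sample limit of the InfoNCE loss is due to Wang and Isola (2020). Zimmermann et al. (2021) read it as a cross-entropy and deduced that minimizers preserve distances. Matthes et al. (2023) extended this to other losses and marginals. Our first step is a condensed form of their argument.

Our second step combines two known ideas from geometry. One replaces a norm by the Euclidean structure given by the second moments of its unit ball, the Binet–Legendre metric of Matveev and Troyanov (2012). The other is the textbook proof of Liouville's theorem on maps with orthogonal Jacobian (see Ciarlet, 1988).

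Rifai et al. (2011) introduced a Jacobian penalty to suppress sensitivity to directions that leave the data manifold, and Alain and Bengio (2014) studied a related penalty variationally. Gropp et al. (2020) obtain a pseudo-inverse Jacobian from the nearest-point projection onto the manifold. Our third step uses the residual in place of that projection. We know of no earlier use of this argument.

## 2 Ground truth attribution maps

We work in the model of Schneider et al. (2025). Throughout, $|\cdot|$ is the Euclidean norm.

**Definition 1 (Data generating process).** The latent vector $z=(z_1,\dots,z_G)\in\mathbb R^d$ ranges over $\mathcal Z=\prod_i\mathcal Z_i$. Each factor has an embedding space $\mathcal E_i$ and a norm $\|\cdot\|_i$, and is of one of two types:

- $\mathcal Z_i$ is a compact convex set with nonempty interior in $\mathcal E_i=\mathbb R^{d_i}$, and the norm is arbitrary.
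- $\mathcal Z_i=\mathcal E_i$ is the unit sphere of $\mathbb R^{d_i}$, and the norm is Euclidean.

The factors make independent transitions

$$p(z_i'\mid z_i)\propto e^{-\delta_i(z_i,z_i')},\qquad \delta_i(u,v)=\alpha_i(\|u-v\|_i),$$

where $\alpha_i$ is continuous and strictly increasing with $\alpha_i(0)=0$. We observe $x=g(z)\in\mathbb R^D$, where $g$ is injective on $\mathcal Z$ and differentiable near it. We write $\mathcal X=g(\mathcal Z)$ and $\mathcal E=\prod_i\mathcal E_i$.

On a convex body these are the norm-induced semi-metrics of Zimmermann et al. (2021, Theorem 5), on which the original proof relies. On a sphere they include the scaled negative dot product, since $-\kappa u^\top v=\frac\kappa2|u-v|^2-\kappa$ and additive constants play no role. Only tangential derivatives are meaningful on a sphere, so we extend $g$ to be constant along its radii.

**Definition 2 (Connectivity).** For $A\in\mathbb R^{D\times d}$, let $A_{[m,j]}\in\mathbb R^{1\times d_j}$ be the part of row $m$ that belongs to factor $j$. We write $A\overset{C}{\sim}A'$ if

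$$A_{[m,j]}=0\iff A'_{[m,j]}=0\qquad\text{for all }m,j.$$

A ground truth attribution map is a matrix $A_g$ with $A_g\overset{C}{\sim}J_g(z)$ for all $z\in\mathcal Z$.

Thus $A_g$ records which factors are used to generate each input $x_m$. For scalar factors, this is the entrywise relation of Schneider et al. (2025). Inside a larger factor, individual zeros cannot be identified (Section 5).

## 3 The regularized contrastive objective

An *encoder* is a differentiable map $f=(f_1,\dots,f_G)$ from a neighborhood of $\mathcal X$ to $\mathcal E$. We put $h=f\circ g$.

**Sampling.** Reference and negative samples have positive continuous densities $p$ and $q$ on $\mathcal Z$. The $i$-th loss term uses a set of factors $S_i$. In supervised training, $S_i=\{i\}$. In hybrid training, the last term is time-contrastive on the whole embedding, so $S_G=\{1,\dots,G\}$ instead.

A positive sample $z^+\sim p_i(\cdot\mid z)$ moves the factors in $S_i$ by one transition and draws the others from $q$, conditionally on these. As in the original proof, auxiliary variables serve only to implement this sampling.

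**Loss.** The critic of an encoder and its InfoNCE loss with $N$ independent negatives are

$$\psi_i(z,z')=-\sum_{j\in S_i}\delta_j\big(h_j(z),h_j(z')\big),\qquad
\mathcal L_{i,N}[\psi_i]=\mathbb E\Big[-\psi_i(z,z^+)+\log\sum_{n=1}^Ne^{\psi_i(z,z_n^-)}\Big].$$

For continuous $\psi$, the law of large numbers and bounded convergence give

$$\mathcal L_{i,N}[\psi]-\log N\;\longrightarrow\;\mathcal L_i[\psi]:=\mathbb E\Big[-\psi(z,z^+)+\log\mathbb E_{z'\sim q}\,e^{\psi(z,z')}\Big].$$

xCEBRA adds the penalty $\lambda\,\mathbb E\|J_f(x)\|_F^2$, and raises $\lambda$ only as far as the contrastive terms remain minimal. Schneider et al. (2025, Appendix A) formalize this as a constrained problem, which we adopt.

**Definition 3 (Minimizer).** An encoder is *fitted* if each $\psi_i$ minimizes $\mathcal L_i$ among continuous functions on $\mathcal Z\times\mathcal Z$. It *minimizes the regularized contrastive loss* if it is fitted and has the least penalty among fitted encoders, in either of two senses:

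- *Pointwise*, as in the original proof: $\|J_f(x)\|_F^2$ is least at every $x\in\mathcal X$.
- *Averaged*, as in the training loss: $\mathbb E\|J_f(x)\|_F^2$ is least. Here we take this value to be finite and $J_g$ to be bounded on $\mathcal Z$. Both conditions hold if $f$ and $g$ are $C^1$.

## 4 Identifiability of xCEBRA

**Theorem 1** (Schneider et al., 2025, Theorem 2). *Assume that*

- *the data follow Definition 1, and $g$ has ground truth attribution map $A_g$;*
- *the encoder $f$ minimizes the regularized contrastive loss (Definition 3).*

*Then there are an invertible block diagonal matrix $B$ and a vector $b$ such that, for $x=g(z)$,*

- *the latent subspaces are recovered:*
$$f(x)=Bz+b; \tag{1}$$
- *the attribution map is recovered:*
$$J_f^+(x)=J_g(z)B^{-1},\qquad\text{and hence}\qquad J_f^+(x)\overset{C}{\sim}A_g. \tag{2}$$

*Equation (1) holds for all $z\in\mathcal Z$, and so does (2) in the pointwise case. In the averaged case, (2) holds for almost all $z$, and for all $z$ if $f$ and $g$ are $C^1$.*

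*Proof Sketch.* For a fitted encoder, the learned and true dissimilarities differ by a term $a(z)+a'(z')$. This term is symmetric and zero on the diagonal, so it vanishes. Hence $h$ acts on each factor as an isometry.

Such an isometry is affine. On a sphere it preserves inner products. On a convex body its Jacobian is orthogonal in suitable coordinates, so it preserves short Euclidean distances, and one differentiation gives (1).

By (1), the residual $r(x)=x-g\big(B^{-1}(f(x)-b)\big)$ vanishes on the data. Varying $f$ by multiples of $r$ affects only the penalty, whose first variation gives

$$(I-J_gB^{-1}J_f)\,J_f^\top=0.$$

Multiplying on the right by $(J_fJ_f^\top)^+$ leads to (2). Appendix A contains the details. ∎

## 5 Examples

In each example $G=1$, $g$ is the identity, and $p$ and $q$ are uniform.

**Zeros inside a factor are not identifiable.** Let $\mathcal Z$ be the unit disk and $\delta(u,v)=|u-v|^2$. By Appendix A, the fitted encoders are those that act on $\mathcal Z$ as Euclidean isometries. They all have the same penalty, so rotation by $45^\circ$ is a minimizer. Its $J_f^+$ has no zero entry, while $J_g=I$ has two. The entrywise form of (2), which is the form printed by Schneider et al. (2025), therefore fails. Translations are minimizers too, so the offset $b$ is needed.

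**The contrastive term must stay at its minimum.** Let $\mathcal Z=[0,1]$ and $\delta(u,v)=|u-v|^2$. The positive-pair term of the loss is nonnegative, so the Jensen and Cauchy–Schwarz inequalities give

$$\mathcal L_1[\psi_1]\ge-\mathbb E\big(f(z)-f(z^-)\big)^2\ge-\int_0^1 f'^2 .$$

Constant encoders have loss zero. For $\lambda>1$, every unconstrained minimizer of $\mathcal L_1+\lambda\int_0^1 f'^2$ is therefore constant on $\mathcal Z$, and has $J_f^+=0$.

**An arbitrary semi-metric is not enough.** Let $\mathcal Z=[1,8]$ and $\delta(u,v)=|u^{1/3}-v^{1/3}|$ on $\mathbb R$. Step 1 of the proof still applies, so the fitted encoders are given on $\mathcal Z$ by $f(x)=\pm(x^{1/3}-c)^3$. Their averaged penalty is $\mathbb E(1-cx^{-1/3})^4$. It decreases strictly for $c\le1$ and increases strictly for $c\ge2$, so it is least at some $c\in[1,2]$. This minimizer is not affine, and $J_f^+(c^3)=0$ although $J_g=1$.

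## 6 Discussion

**Role of the residual.** To exploit minimality, one needs other encoders that agree with $f$ on the data. Constructing them from the nearest-point projection requires a tubular neighborhood and extra smoothness of $g$. The residual provides them by an explicit formula. The pseudo-inverse then appears in the stationarity equation, with no separate minimization over matrices.

**General semi-metrics.** The attribution claim survives without a norm if the degeneracy in the last example is excluded. Let all factors be convex bodies, and let each $\delta_i$ be continuous, symmetric, and zero exactly on the diagonal. Suppose that $f$ is a minimizer, that $f$ and $g$ are $C^1$, and that $J_h$ is invertible on $\mathcal Z$.

Equation (4) below still holds, so $h$ is injective on $\mathcal Z$ and $J_h$ is block diagonal there. By compactness and the inverse function theorem, $h$ is a diffeomorphism near $\mathcal Z$. Step 3 with the decoder $k=g\circ h^{-1}$ then gives $J_f^+=J_gJ_h^{-1}\overset{C}{\sim}A_g$.

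## 7 Conclusions

Identifiability of xCEBRA follows from three elementary facts. A fitted encoder preserves distances within each factor, such a map is affine, and the penalty is stationary along the residual. Like the original result, ours concerns exact minimizers in the population limit. It gives no bound for finite samples or approximate optimization.

## References

- G. Alain and Y. Bengio. What regularized auto-encoders learn from the data-generating distribution. *JMLR* 15, 2014. arXiv:1211.4246.
- P. G. Ciarlet. *Mathematical Elasticity, Volume I*. North-Holland, 1988.
- A. Gropp, M. Atzmon, and Y. Lipman. Isometric autoencoders. arXiv:2006.09289, 2020.
- P. Mankiewicz. On extension of isometries in normed linear spaces. *Bull. Acad. Polon. Sci.* 20, 1972.
- S. Matthes, Z. Han, and H. Shen. Towards a unified framework of contrastive learning for disentangled representations. *NeurIPS*, 2023. arXiv:2311.04774.
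- V. S. Matveev and M. Troyanov. The Binet–Legendre metric in Finsler geometry. *Geometry & Topology* 16, 2012. arXiv:1104.1647.
- S. Rifai, P. Vincent, X. Muller, X. Glorot, and Y. Bengio. Contractive auto-encoders: explicit invariance during feature extraction. *ICML*, 2011.
- S. Schneider, J. H. Lee, and M. W. Mathis. Learnable latent embeddings for joint behavioural and neural analysis. *Nature* 617, 2023.
- S. Schneider, R. González Laiz, A. Filippova, M. Frey, and M. W. Mathis. Time-series attribution maps with regularized contrastive learning. *AISTATS*, 2025. arXiv:2502.12977.
- T. Wang and P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.
- R. S. Zimmermann, Y. Sharma, S. Schneider, M. Bethge, and W. Brendel. Contrastive learning inverts the data generating process. *ICML*, 2021. arXiv:2102.08850.

# Appendix

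## A Proofs

### A.1 Preliminaries

For continuous $\psi$, let $q_\psi(\cdot\mid z)$ be the density proportional to $q(\cdot)\,e^{\psi(z,\cdot)}$. Expanding the logarithms gives

$$\mathcal L_i[\psi]=\mathbb E_z\,\mathrm{KL}\big(p_i(\cdot\mid z)\,\|\,q_\psi(\cdot\mid z)\big)-\mathbb E_z\,\mathrm{KL}\big(p_i(\cdot\mid z)\,\|\,q\big).$$

By Gibbs' inequality and continuity, $\psi$ minimizes $\mathcal L_i$ exactly when $q_\psi=p_i$, that is, when

$$\psi(z,z')=\log\frac{p_i(z'\mid z)}{q(z')}+C(z)\quad\text{for some function }C. \tag{3}$$

### A.2 Proof of Theorem 1

**Step 1: Distances are preserved.** By the sampling rule, the ratio in (3) is $\prod_{j\in S_i}p(z_j'\mid z_j)$ divided by a marginal of $q$ evaluated at $z'$. Since $f$ is fitted,

$$\Delta(z,z'):=\sum_{j\in S_i}\Big[\delta_j\big(h_j(z),h_j(z')\big)-\delta_j(z_j,z_j')\Big]$$

has the form $a(z)+a'(z')$. It is also symmetric and zero on the diagonal, so

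$$2\Delta(z,z')=\Delta(z,z')+\Delta(z',z)=\Delta(z,z)+\Delta(z',z')=0.$$

In hybrid training, subtract the first $G-1$ of these identities from the last. In both modes we obtain

$$\delta_i\big(h_i(z),h_i(z')\big)=\delta_i(z_i,z_i')\qquad\text{for all }i,z,z'. \tag{4}$$

Hence $h_i$ depends only on $z_i$ and preserves $\|\cdot\|_i$-distances.

**Step 2: Each block is affine.** Fix a factor and drop its index.

On a sphere, $h$ preserves inner products. The matrix $B$ with columns $h(e_1),h(e_2),\dots$ is thus orthogonal, and $B^\top h(z)=z$. So $h(z)=Bz$.

On a convex body, let $J$ be the Jacobian of $h$ at an interior point. Difference quotients give $\|Jv\|=\|v\|$ for all $v$. So $J$ maps the unit ball $K$ of the norm onto itself, and $|\det J|=1$. By a change of variables, the positive definite matrix $\Sigma=\int_Kuu^\top du$ satisfies $J\Sigma J^\top=\Sigma$. For the rest of this step, use the coordinates $\Sigma^{-1/2}u$ in both domain and range. Then every such $J$ is orthogonal.

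Fix an interior point $z_0$. For $y$ near $h(z_0)$, let $z$ minimize $|h(z)-y|^2$ over the body. Then $|h(z)-h(z_0)|\le2|y-h(z_0)|$, so $z$ is near $z_0$ and is interior. The gradient $2J_h(z)^\top(h(z)-y)$ vanishes, so $h(z)=y$. Thus the isometry $h^{-1}$ is defined on a ball around $h(z_0)$, where its Jacobian $J_h^{-1}$ is also orthogonal.

The mean value inequality, applied to $h$ and to $h^{-1}$, now gives

$$|h(z')-h(z)|^2=|z'-z|^2\qquad\text{for }z,z'\text{ near }z_0.$$

Differentiating in $z$ at $z_0$ yields $h(z')=h(z_0)+J_h(z_0)(z'-z_0)$. So $h$ is locally affine with invertible linear part. By connectedness of the interior and continuity, it is affine on the whole body. Collecting the blocks proves (1).

**Step 3: The penalty selects the pseudo-inverse.** Define the decoder and the residual by

$$k(y)=g\big(B^{-1}(y-b)\big),\qquad r(x)=x-k(f(x)).$$

The residual is differentiable near $\mathcal X$. On $\mathcal X$, equation (1) gives $r=0$ and $J_r=I-J_gB^{-1}J_f$.

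Let $M(x)$ be a $d\times D$ matrix of polynomials and let $t\in\mathbb R$. On $\mathcal X$, the map $f+tMr$ equals $f$ and has Jacobian $J_f+tMJ_r$. Normalize its spherical blocks, if there are any, near $\mathcal X$. This gives a fitted encoder. On $\mathcal X$, normalizing multiplies the Jacobian by an orthogonal projection, which cannot increase its norm. In the averaged case, minimality therefore gives

$$\mathbb E\|J_f\|_F^2\le\mathbb E\|J_f+tMJ_r\|_F^2\qquad\text{for all }t.$$

The right side is a finite quadratic in $t$, because $J_f$ is square integrable and $J_g$ is bounded. Its linear coefficient must vanish, so $\mathbb E\langle J_fJ_r^\top,M\rangle_F=0$. Polynomials are dense in $C(\mathcal X)$, and hence

$$J_rJ_f^\top=0 \tag{5}$$

almost everywhere. If $f$ and $g$ are $C^1$, this holds everywhere by continuity. In the pointwise case, omit the expectation and take $M$ constant to get (5) at every point.

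Since $J_f^+=J_f^\top(J_fJ_f^\top)^+$, equation (5) implies $J_rJ_f^+=0$. Written out, this is

$$J_f^+=J_gB^{-1}\,(J_fJ_f^+).$$

The last factor is the orthogonal projection onto the range of $J_f$. That range is the tangent space of $\mathcal E$ at $f(x)$, because $f$ maps into $\mathcal E$ and $J_fJ_g=B$ on tangent vectors. Without spheres, the projection is the identity. With spheres, it removes only radial directions, which $B^{-1}$ keeps radial and $J_g$ annihilates. In both cases $J_f^+=J_gB^{-1}$.

Finally, $(J_f^+)_{[m,j]}=(J_g)_{[m,j]}B_j^{-1}$, where $B_j$ is the $j$-th block of $B$. This vanishes exactly when $(J_g)_{[m,j]}$ does, which proves (2). ∎

### A.3 A remark on fitted encoders

Definition 3 compares $\psi_i$ with all continuous critics. When $q$ is uniform, as in the proposition that the original proof invokes, it is enough to compare with other encoders.

Indeed, the critics built from $g^{-1}$ then satisfy (3). The continuous map $g^{-1}$ is a uniform limit on $\mathcal X$ of encoders, namely polynomials with their spherical blocks normalized. Each $\mathcal L_i$ is continuous under uniform convergence. So any encoder that minimizes $\sum_i\mathcal L_i$ among encoders is fitted.
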